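\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand\cS{\mathcal S}
\newcommand\cY{\mathcal Y}
\newcommand\cA{\mathcal A}
\newcommand\cZ{\mathcal Z}
\newcommand\cF{\mathcal F}
\newcommand\cL{\mathcal L}
\newcommand\cE{\mathcal E}
\newcommand\EXP{\mathbb E}
\newcommand\PR{\mathbb P}
\newcommand\expl{\pi_{\mathrm{expl}}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator\TV{TV}

\title{The average prediction loss controls the performance\\ of recurrent Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recurrent Q-learning (RQL) converges in partially observable Markov decision processes (POMDPs), and its sub-optimality is bounded by the \emph{largest} prediction error of the agent state over all histories. Training reduces only the \emph{average} error over the histories seen during exploration. In this paper, it is shown that the average is enough. For every finite recurrent agent state, the policy found by RQL is within $2\kappa\sqrt{CL}/(1-\gamma)^2$ of the best history-dependent policy, up to a start-up term that vanishes under episodic training. Here $L$ is the excess one-step prediction loss and $C$ measures coverage of agent states, not of histories. If the loss scores the whole distribution of the next observation, then in every finite POMDP $\kappa$ is bounded independently of the representation and the discount factor. Moreover, $L$ can be replaced by a smaller quantity that can be estimated from the exploration data. The bound is tight. It fails by an exponential factor if the agent state is not recurrent, or if it predicts its own successor instead of the next observation. Two finite-sample guarantees for learned representations are also proved. One of them covers arbitrary networks, by running them from states stored in the replay buffer.
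\end{abstract}

\section{Introduction}

An agent in a partially observed environment has to summarize its past. Recurrent Q-learning (RQL) keeps the summary in a recursively updated \emph{agent state} and applies Q-learning as though this state were Markov. Seyedsalehi, Akbarzadeh, Sinha and Mahajan~\cite{SASM23} proved that tabular RQL converges. They bounded the sub-optimality of the limit by the errors of the agent state viewed as an approximate information state (AIS). They then trained the agent state to predict the reward and the next observation, and found that the returns of the resulting algorithm, RQL-AIS, rise as the prediction loss falls.

Their bound does not account for this finding. It involves a maximum over all histories, so one badly represented history can make it vacuous. The training loss is an average over the histories generated by exploration. After $t$ steps, a history of the optimal policy can be $|\cA|^t$ times less likely under exploration than under that policy. A change of measure therefore requires a loss that is exponentially small in the horizon.

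In this paper, we ask whether the loss that is actually minimized controls the policy that is actually learned. We show that it does, with no exponential dependence on the horizon. The reason is recurrence. A recurrent agent state can lose information only during an update, and its excess loss is exactly the average predictive value of what one update discards. The discarded amount is a function of the agent state and the action. It can therefore be transferred to any other policy by reweighting agent states alone.

\paragraph{Review of theoretical papers relating representation error to performance}
The AIS bounds of \cite{SSSM22,SASM23,SM24} and the distortion bound of \cite{DVZ22} use errors that are uniform over histories. The results for finite windows in \cite{KY23,JK26} rely on filter stability or mixing assumptions and are not stated in terms of a training loss. In \cite{GKB19}, averaged model losses bound the value error of the policy that collected the data.

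In offline RL, coverage of an aggregated model is known to control the estimation of values under state aggregation \cite{XJ21,JRSW24}. Our coefficient $C$ is of this kind. The policy guarantee in \cite{XJ21} also needs coverage of the underlying states, which here are histories. Coverage of histories is replaced by conditions on beliefs in \cite{ZJ24,ZJ25,ZL26}. The closest of these is \cite{ZJ25}, which evaluates history-dependent policies by maximum likelihood over a class of POMDPs that are themselves revealing. These papers do not analyze RQL or the AIS loss.

Several ideas used below come from earlier work. Adding up the errors made by simplifying a belief at each step goes back to \cite{BK98,MS99,PB00}, where the model is known. The telescoping sum in Lemma~\ref{lem:loss} is a form of the chain rule, used for finite windows in \cite{SKLV18}. Testing a memory by checking whether more memory helps appears in \cite{McC96,SS04}. Our contribution is to connect these ideas to the training loss and to the limit of RQL.

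\paragraph{Contributions}
First, we bound the sub-optimality of RQL by its average training loss (Theorem~\ref{thm:main}). We know of no earlier bound of this kind that is polynomial in the horizon. Second, we show that the bound is tight, and that it needs both recurrence and observation prediction (Theorem~\ref{thm:sharp}). The observation predictor, introduced in \cite{SASM23} as a proxy, thus gives a guarantee that the AIS predictor cannot give. Third, we prove a finite-sample bound when the representation and the Q-function are learned from the same data (Theorem~\ref{thm:erm}). Fourth, we extend the guarantee to arbitrary networks, with a coverage assumption that does not involve the network (Theorem~\ref{thm:stored}).

\section{Background}

\paragraph{Partially observable Markov decision processes}
A POMDP has states $\cS$, observations $\cY$, actions $\cA$, a kernel $P(s',y\mid s,a)$, rewards $R_t=r(S_t,A_t)\in[0,1]$, an initial distribution $b_\circ$ and a discount factor $\gamma\in(0,1)$. Rewards are available for training but are not inputs to the policy. Let $T_{a,y}$ be the matrix with $(s',s)$ entry $P(s',y\mid s,a)$. For a belief $b\in\Delta(\cS)$, put
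\[
r(b,a)=\sum_s b(s)r(s,a),\qquad P(y\mid b,a)=\mathbf 1^\top T_{a,y}b,\qquad \tau(b,a,y)=\frac{T_{a,y}b}{P(y\mid b,a)} .
\]

A \emph{plan} $\pi$ chooses each action, possibly at random, from the actions and observations seen since the plan began. Let $v^\pi(s)$ be its expected discounted return from state $s$. The optimal value after a history with belief $b$ is $V^\star(b)=\sup_\pi\ip{b}{v^\pi}$. Let $Q^\star(b,a)$ be the same supremum over plans that begin with $a$. Then $V^\star=\max_aQ^\star(\cdot,a)$ and \cite{Ast65}
\begin{equation}\label{eq:bellman}
Q^\star(b,a)=r(b,a)+\gamma\sum_yP(y\mid b,a)V^\star(\tau(b,a,y)).
\end{equation}
We compare beliefs in the seminorm
\[
\|x\|_V=(1-\gamma)\sup_\pi|\ip{x}{v^\pi}| .
\]
It satisfies $\|b-b'\|_V\le\TV(b,b')=\frac12\|b-b'\|_1$. Each of $V^\star$, $Q^\star(\cdot,a)$ and $\ip{\cdot}{v^\pi}$ is $(1-\gamma)^{-1}$-Lipschitz in this seminorm. We call this the \emph{Lipschitz property}.

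\paragraph{Recurrent Q-learning}
The agent state evolves as $Z_{t+1}=f(Z_t,Y_{t+1},A_t)\in\cZ$. RQL draws $A_t\sim\expl(\cdot\mid Z_t)$ and applies the Q-learning update to $(Z_t,A_t,R_t,Z_{t+1})$. For $\mu\colon\cZ\to\cA$, let $u^\mu_z\in\mathbb R^{\cS}$ be the value vector of the plan that starts the recursion at $z$ and plays $\mu(Z_t)$.

We also allow \emph{episodic training}. In this case exploration has an extra action, reset, which is not in $\cA$. It redraws the state from $b_\circ$, emits a dummy observation, and sets the agent state to a value $z_\circ$ that is not otherwise used. Reset steps incur no loss and no Q-update.

\paragraph{AIS losses}
Two prediction heads read $(Z_t,A_t)$. Fix $\lambda\in(0,1)$ and a feature map $\phi$ from $\cY$ to a Euclidean space. We consider
\[
\ell_{\rm sq}=\lambda(R_t-\tilde r)^2+(1-\lambda)\|\phi(Y_{t+1})-M\|^2,\qquad
\ell_{\log}=\lambda(R_t-\tilde r)^2-(1-\lambda)\log\tilde P^y(Y_{t+1}).
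\]
Up to a term that does not depend on the heads, $\ell_{\rm sq}$ is the loss of RQL-AIS. For either loss, let $d_a(b,b')$ be the extra expected loss from making the best prediction for belief $b'$ when the belief is $b$ and the action is $a$. Thus $d_a(b,b')$ equals $\lambda(r(b,a)-r(b',a))^2$ plus $1-\lambda$ times
\[
\Bigl\|\sum_y\bigl(P(y\mid b,a)-P(y\mid b',a)\bigr)\phi(y)\Bigr\|^2
\quad\text{or}\quad
\mathrm{KL}\bigl(P(\cdot\mid b,a)\,\|\,P(\cdot\mid b',a)\bigr),
\]
respectively.

\section{Theoretical results}

We first express the training loss as a sum of terms attached to agent states and actions (Sec.~\ref{sec:loss}). We then bound the error of RQL by the same terms (Sec.~\ref{sec:main}) and show that the bound cannot be improved (Sec.~\ref{sec:sharp}). Two assumptions are in force.
\begin{enumerate}[leftmargin=3em]
\item[\textbf{(A1)}] The sets $\cS,\cY,\cA,\cZ$ are finite.
\item[\textbf{(A2)}] Under $\expl$, the Markov chain $(S_t,Z_t)$ has a unique stationary distribution $\xi$. With $\xi(z,a)=\xi(z)\expl(a\mid z)$, we have $\xi_{\min}:=\min_{z\in\cZ,a\in\cA}\xi(z,a)>0$.
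\end{enumerate}
Let $b_z=\xi(\cdot\mid z)\in\Delta(\cS)$ and define an MDP on $\cZ$ by
\[
r_\xi(z,a)=r(b_z,a),\qquad P_\xi(z'\mid z,a)=\sum_{y:\,f(z,y,a)=z'}P(y\mid b_z,a).
\]
Write $Q^\star_\xi$ for its optimal Q-function, $\pi^\star_\xi$ for a greedy policy, and $V^\mu_\xi$ for the value of $\mu$. With step sizes $1/(1+\text{visit count})$, RQL converges almost surely to $Q^\star_\xi$. This is \cite[Theorem~2]{SASM23} when the stationary distribution has full support, and follows from \cite[Theorem~2.1]{KY24} under (A1)--(A2). Our results concern this limit.

\subsection{Decomposing the training loss}\label{sec:loss}

Consider the stationary exploration process, indexed by $t\in\mathbb Z$. Let
\[
\cF^j_t=\sigma(Z_{t-j},A_{t-j},Y_{t-j+1},\dots,A_{t-1},Y_t),\qquad B^j_t=\PR(S_t=\cdot\mid\cF^j_t).
\]
So $B^j_t$ is the belief of an agent that has $j$ more steps of memory than $Z_t$. Recurrence gives $\cF^j_t\subseteq\cF^{j+1}_t$. In particular $Z_t$ is $\cF^j_t$-measurable, and $A_t$ is independent of $S_t$ given $\cF^j_t$. Hence
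\begin{equation}\label{eq:filter}
B^0_t=b_{Z_t},\qquad B^{j+1}_{t+1}=\tau(B^j_t,A_t,Y_{t+1}).
\end{equation}

Let $\cL_j$ be the expected loss of the best prediction based on $\cF^j_t$ and $A_t$. These numbers decrease to a limit $\cL_\infty$. Define
\[
L=(\text{expected loss of the heads})-\cL_\infty,\qquad \Lambda_k=\cL_0-\cL_k\quad(1\le k\le\infty).
\]
We call $L$ the \emph{excess loss}. The number $\Lambda_k$ is the gain from $k$ more steps of memory. The heads have loss at least $\cL_0$, so $\Lambda_k\le L$.

\begin{remark}
Stationarity is only a device for defining $L$. For $\ell_{\rm sq}$ and any initial distribution, let $e_t$ be the expected loss of the heads at time $t$ minus that of the best predictor given the history. This is the squared AIS error averaged over histories. Comparing with the fixed window predictor that attains $\cL_j$, and then letting $j\to\infty$, gives $L\le\liminf_T T^{-1}\sum_{t\le T}e_t$.
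\end{remark}

\begin{definition}
Let $b,b'$ be beliefs with $b\ll b'$, and let $z\in\cZ$. Run exploration from $S_0\sim b$ and $Z_0=z$. Let $b_j$ and $b'_j$ be the filters started at $b$ and $b'$ and fed the first $j$ actions and observations. Put
\[
D_k(b,b';z)=\sum_{0\le j<k}\EXP\,d_{A_j}(b_j,b'_j).
\]
Let $\kappa_k\in[0,\infty]$ be the least constant such that $\|b-b'\|_V^2\le\kappa_k^2D_k(b,b';z)$ for all such $b,b',z$.
\end{definition}

Thus $D_k$ is the total prediction loss caused by a wrong prior, and $\kappa_k$ converts it into an error in value. If exploration draws its actions i.i.d., neither depends on the representation.

An update from $z$ to $z'=f(z,y,a)$ replaces the posterior $\tau(b_z,a,y)$ by $b_{z'}$. The cost of this replacement is
\[
I_k(z,a)=\sum_yP(y\mid b_z,a)\,D_k\bigl(\tau(b_z,a,y),\,b_{f(z,y,a)};\,f(z,y,a)\bigr).
\]

\begin{lemma}\label{lem:loss}
For $1\le k\le\infty$, $\ \sum_{z,a}\xi(z,a)I_k(z,a)=\Lambda_k$. Moreover, $\EXP D_k(B^i_0,B^0_0;Z_0)\le kL$ for all finite $k$ and $i$.
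\end{lemma}
\begin{proof}
Fix $i\ge0$. Since $B^0_0=\EXP[B^i_0\mid Z_0]$, we have $B^i_0\ll B^0_0$ almost surely. Given $\cF^i_0$, the state $S_0$ has law $B^i_0$, the agent state $Z_0$ is known, and the process continues under $\expl$. By \eqref{eq:filter}, the filters started at $B^i_0$ and $B^0_0$ equal $B^{j+i}_j$ and $B^j_j$ at time $j$. Therefore
\[
\EXP D_k(B^i_0,B^0_0;Z_0)=\sum_{j<k}\EXP\,d_{A_j}(B^{j+i}_j,B^j_j).
\]
Condition the $j$th term on $\cF^{j+i}_j$ and $A_j$. Then $S_j$ has law $B^{j+i}_j$, and $B^j_j$ is known. By the definition of $d$ and by stationarity, this term equals $\cL_j-\cL_{j+i}$. It is at most $L$, which proves the second claim.

For $i=1$ the sum telescopes to $\Lambda_k$. Also $B^1_0=\tau(b_{Z_{-1}},A_{-1},Y_0)$, so the left side is $\EXP I_k(Z_{-1},A_{-1})$. A reset contributes zero because $b_{z_\circ}=b_\circ$.
\end{proof}

\subsection{Characterizing the approximation error by the training loss}\label{sec:main}

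For $z\in\cZ$, let $\mathcal D_z$ be the set of normalized discounted state-action occupancy measures of all policies in the MDP $P_\xi$ started at $z$. Define the coverage coefficient
\[
C_z=\sup_{\omega\in\mathcal D_z}\sum_{z',a}\frac{\omega(z',a)^2}{\xi(z',a)}\ \le\ \frac1{\xi_{\min}} .
\]
Note that $1/\xi_{\min}$ is the long-run average time between updates of the least visited entry of the Q-table.

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A2)}, and let $1\le k\le\infty$ be such that $\kappa_k<\infty$. For an agent state $z$ and a belief $b$, put
\[
\cE_z=\frac{\gamma\kappa_k\sqrt{C_z\Lambda_k}}{(1-\gamma)^2}\ \le\ \frac{\kappa_k}{(1-\gamma)^2}\sqrt{\frac{L}{\xi_{\min}}},
\qquad \eta=\frac{\|b-b_z\|_V}{1-\gamma}.
\]
\begin{itemize}[leftmargin=1.5em]
\item \textbf{Value error.} For every $a\in\cA$ and $\mu\colon\cZ\to\cA$,
\[
|Q^\star(b,a)-Q^\star_\xi(z,a)|\le\cE_z+\eta,\qquad |\ip{b}{u^\mu_z}-V^\mu_\xi(z)|\le\cE_z+\eta .
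\]
\item \textbf{Policy error.} $\ V^\star(b)-\ip{b}{u_z^{\pi^\star_\xi}}\le2\cE_z+2\eta$.
\item \textbf{Start-up term.} Under episodic training, $\eta=0$ at $(b_\circ,z_\circ)$. In general, if $k<\infty$ then $\EXP\|B^i_t-b_{Z_t}\|_V\le\kappa_k\sqrt{kL}$ for every history length $i$.
\end{itemize}
\end{theorem}
\begin{proof}
Define
\[
e(z,a)=\sum_yP(y\mid b_z,a)\,\|\tau(b_z,a,y)-b_{f(z,y,a)}\|_V .
\]
Jensen's inequality gives $e^2\le\kappa_k^2I_k$. By Lemma~\ref{lem:loss}, $\sum\xi e^2\le\kappa_k^2\Lambda_k$. Let $G$ be the optimal Q-function of the MDP with kernel $P_\xi$ and reward $c=\gamma e/(1-\gamma)$. For each $(z,a)$ there is an $\omega\in\mathcal D_z$ with $G(z,a)=(1-\gamma)^{-1}\sum\omega c$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:G}
G(z,a)\le\frac{\gamma}{(1-\gamma)^2}\Bigl(\sum\frac{\omega^2}{\xi}\Bigr)^{1/2}\Bigl(\sum\xi e^2\Bigr)^{1/2}\le\cE_z .
\end{equation}

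Apply \eqref{eq:bellman} at $b_z$ and replace each $\tau(b_z,a,y)$ by $b_{f(z,y,a)}$. By the Lipschitz property,
\[
\Bigl|Q^\star(b_z,a)-r_\xi(z,a)-\gamma\sum_{z'}P_\xi(z'\mid z,a)V^\star(b_{z'})\Bigr|\le c(z,a).
\]
Hence $X(z,a)=|Q^\star(b_z,a)-Q^\star_\xi(z,a)|$ satisfies
\[
X(z,a)\le c(z,a)+\gamma\sum_{z'}P_\xi(z'\mid z,a)\max_{a'}X(z',a').
\]
The right side is a monotone contraction in $X$ with fixed point $G$. Iterating gives $X\le G$.

Next fix $\mu$ and let $a=\mu(z)$. Since the agent state is recurrent, the plan that remains after observing $y$ depends only on $f(z,y,a)$. So
\[
\ip{b_z}{u^\mu_z}=r_\xi(z,a)+\gamma\sum_yP(y\mid b_z,a)\,\ip{\tau(b_z,a,y)}{u^\mu_{f(z,y,a)}} .
\]
Making the same replacement shows that $X^\mu(z)=|\ip{b_z}{u^\mu_z}-V^\mu_\xi(z)|$ satisfies
\[
X^\mu(z)\le c(z,a)+\gamma\sum_{z'}P_\xi(z'\mid z,a)X^\mu(z').
\]
Thus $X^\mu(z)$ is at most the value of $\mu$ for the reward $c$, which is at most $\max_{a'}G(z,a')$.

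With \eqref{eq:G}, this proves the value bounds for $b=b_z$. The Lipschitz property extends them to all $b$. The policy bound follows because $V^{\pi^\star_\xi}_\xi(z)=\max_aQ^\star_\xi(z,a)$. The last claim follows from the second part of Lemma~\ref{lem:loss} and Jensen's inequality.
\end{proof}

The next two propositions bound the constants. Their proofs are in Appendix~\ref{app:const}. Let $\PR^k_{b,z}$ be the law of the first $k$ action--observation pairs of exploration from $S_0\sim b$, $Z_0=z$. Call the loss \emph{distributional} if it is $\ell_{\log}$, or $\ell_{\rm sq}$ with one-hot features.

\begin{proposition}\label{prop:kappa}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\sum_a\expl(a\mid z)d_a(b,b')\ge\alpha^2\TV(b,b')^2$ for all $z,b,b'$, then $\kappa_1\le1/\alpha$.
\item Suppose $\TV(\PR^k_{b,z},\PR^k_{b',z})\ge\alpha\TV(b,b')$ for all $z,b,b'$. For $\ell_{\log}$ and any $k\le\infty$, $\kappa_k^2\le1/(2(1-\lambda)\alpha^2)$. For $\ell_{\rm sq}$ with one-hot features, $\kappa_k^2\le k|\cY|/(4(1-\lambda)\alpha^2)$.
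\item Suppose the loss is distributional and $\expl(a\mid z)\ge p_0>0$ for all $z$ and $a\in\cA$. Then, in every finite POMDP, $\kappa_{|\cS|}$ is bounded by a finite constant that depends only on $(P,r,\lambda,p_0)$. The constant does not depend on $\gamma$, $\cZ$ or $f$.
\end{enumerate}
\end{proposition}

The hypothesis of (ii) is a revealing condition of the type used in \cite{LCSJ22,ZJ25}. For $\ell_{\log}$ there is no price for the number of steps needed to reveal the state, although the loss looks only one step ahead. Part (i) covers heads that predict only a mean, as in RQL-AIS.

\begin{proposition}\label{prop:cover}
Consider episodic training with reset probability $1-\gamma$, and suppose that every agent state is reachable. For every POMDP and every $f$, there is an exploration policy with $C_{z_\circ}\le|\cZ||\cA|/\gamma$.
\end{proposition}

For example, suppose $d_a(b,b')\ge\alpha^2\TV(b,b')^2$ for every action. With the exploration policy of Proposition~\ref{prop:cover}, the sub-optimality of RQL from $b_\circ$ is at most $2\sqrt{|\cZ||\cA|L}/(\alpha(1-\gamma)^2)$.

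\begin{remark}[A certificate computed from data]
For finite $k$, both $\Lambda_k$ and $\xi_{\min}$ are continuous functions of the stationary law of a finite window of observed variables. Their empirical versions converge almost surely along the exploration trajectory. Given a bound on $\kappa_k$, Theorem~\ref{thm:main} therefore certifies near-optimality among all history-dependent policies, without knowledge of the model or of $\cL_\infty$. In particular, by Proposition~\ref{prop:kappa}(iii), \emph{if $|\cS|$ more steps of memory do not lower a distributional loss, then RQL is exactly optimal from every $(b_z,z)$}. The length of this test does not depend on $|\cZ|$.
\end{remark}

\subsection{Establishing that the bound is sharp}\label{sec:sharp}

\begin{theorem}\label{thm:sharp}
Take $\ell_{\rm sq}$ with $\lambda=1/2$, and let $j\ge2$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \textbf{The rate is tight.} Let $\gamma\ge3/4$, $\kappa>0$, $0<p\le1/6$ and $L>0$ satisfy $\kappa\sqrt{L/p}\le1-\gamma$. There are a POMDP, a feature map and a recurrent agent state with $\kappa_1\le\kappa$, $\xi_{\min}=p$ and excess loss $L$ such that, for some $z$ with $\xi(z)=1/2$,
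\[
V^\star(b_z)-\ip{b_z}{u_z^{\pi^\star_\xi}}\ge\frac{\kappa}{26(1-\gamma)^2}\sqrt{\frac Lp}.
\]
\item \textbf{Recurrence is needed.} There are a POMDP with $\kappa_1\le\sqrt2$ and a two-valued function of the history with $\xi_{\min}=1/4$ and $L\le2^{-j}$, whose greedy policy loses at least $\gamma^j/(1-\gamma)$.
\item \textbf{Observation prediction is needed.} There are a POMDP with $\kappa_1\le\sqrt j$ and a recurrent agent state with $\xi_{\min}=1/2$ that predicts its own successor exactly and the reward with mean squared error at most $2^{-j}$. Its greedy policy loses at least $(\gamma^j-2^{1-j})/(1-\gamma)$.
\item \textbf{The constant $\kappa$ is needed.} The same sub-optimality as in \textup{(iii)} occurs in a POMDP with $j+1$ states, for a recurrent agent state with $\xi_{\min}=1/2$ and $L\le2^{-j}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. For $j$ of order $1/(1-\gamma)$, parts (ii)--(iv) lose a constant fraction of the largest possible return, while the loss is exponentially small in the horizon.

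\section{RQL with a learned representation}

In this section exploration is episodic. It resets with probability $\rho\in(0,1)$ and otherwise acts uniformly at random. Let $\nu$ be the stationary law of the history since the last reset. A history $h$ is \emph{possible} if $\nu(h)>0$, and then $b(h)$ denotes its belief.

The replay buffer holds $m$ independent tuples $(H_i,A_i,R_i,Y_i)$. Here $H_i\sim\nu$, the action $A_i$ is uniform on $\cA$, and $(R_i,Y_i)$ is the response of the environment. One episode suffices to generate one tuple. Write $H_i'=(H_i,A_i,Y_i)$. Given a map $\sigma$ from histories to a finite set, let $J(z,a)=\{i:\sigma(H_i)=z,\ A_i=a\}$. When these sets are nonempty, Q-learning replayed on the buffer converges to the solution of
\begin{equation}\label{eq:emp}
\widehat Q(z,a)=\frac1{|J(z,a)|}\sum_{i\in J(z,a)}\Bigl[R_i+\gamma\max_{a'}\widehat Q(\sigma(H_i'),a')\Bigr].
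\end{equation}
Let $\hat\pi$ be greedy for $\widehat Q$.

\subsection{Minimizing the AIS loss over recurrent agent states}

Take $\ell_{\rm sq}$ with $\|\phi\|\le1$. Let $\Psi$ be a finite set of triples $\psi=(f,\tilde r,M)$ on a common set $\cZ$, with $\tilde r\in[0,1]$ and $\|M\|\le1$. Let $L(\psi)$ be the expected loss of $\psi$ on a buffer tuple minus that of the best predictor based on $(H_i,A_i)$. Let $p(\psi)$ be the smallest probability of a pair $(z,a)$ in a buffer tuple.

Given $p>0$, discard every $\psi$ for which some $J(z,a)$ has fewer than $pm/2$ elements. Let $\hat\psi$ minimize the empirical loss among the rest, and solve \eqref{eq:emp} for $\hat\psi$ on the same buffer.

\begin{theorem}\label{thm:erm}
Suppose $\kappa:=\kappa_\infty<\infty$, and let $\psi^\star\in\Psi$ satisfy $p(\psi^\star)\ge p$. For $\zeta\in(0,1)$, put $\iota=\log(5|\Psi||\cZ||\cA|^{|\cZ|+1}/\zeta)$. If $m\ge12\iota/p$, then with probability at least $1-\zeta$,
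\[
V^\star(b_\circ)-\ip{b_\circ}{u^{\hat\pi}_{z_\circ}}\le\frac{6\kappa\sqrt{L(\psi^\star)}+(38\kappa+2)\sqrt{\iota/m}}{(1-\gamma)^2\sqrt p}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:erm}. No member of $\Psi$ has to be an information state, or even an AIS with small worst-case errors.

\subsection{Running an arbitrary network from stored states}

An LSTM or a transformer has too many internal states to cover. We can cluster its outputs into a few agent states, but the result is not recurrent, and by Theorem~\ref{thm:sharp}(ii) the greedy policy may fail. We restore recurrence by restarting the network, at every step, from a stored history in the current cluster. The network is then never more than one step away from its training distribution. For an RNN this needs only the hidden states, which recurrent replay buffers already keep \cite{KOQ19}. Related uses of stored transitions and of belief covers appear in \cite{OS02,FMWE13,HLR07}.

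Let $W$ be a linear map from $\mathbb R^{\cS}$ to a normed space, with $\|b-b'\|_V\le\kappa\|W(b-b')\|$ for all beliefs. The network is any map $g$ from action--observation sequences to this space, fixed before the buffer is drawn. Put
\[
\operatorname{err}(h)=\|g(h)-Wb(h)\|,\qquad L_g=\EXP\bigl[\operatorname{err}(H_i)^2+\operatorname{err}(H_i')^2\bigr].
\]
For example, $g(h)$ may list the outputs of the AIS heads for all actions, and $Wb$ the corresponding conditional means. With the norm given by $\ell_{\rm sq}$ averaged over actions, we may take $\kappa=\kappa_1$. Since the law of $H_i'$ is at most $\nu/(1-\rho)$, $L_g$ is then at most $2/(1-\rho)$ times the excess loss on a buffer tuple.

We assume that exploration covers the beliefs at some resolution $\Delta>0$.
\begin{enumerate}[leftmargin=3em]
\item[\textbf{(A3)}] For every possible history $h$, $\ \nu\{\tilde h:\|W(b(\tilde h)-b(h))\|\le\Delta\}\ge p$.
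\end{enumerate}
The \emph{stored-state controller} is built as follows, with $K=pm/(4|\cA|)$.
\begin{enumerate}
\item Call $g(H_i)$ \emph{popular} if, for every $a$, at least $K$ indices $l$ have $A_l=a$ and $\|g(H_l)-g(H_i)\|\le4\Delta$. Let $\cZ$ be a maximal set of popular points whose pairwise distances exceed $8\Delta$. Let $\sigma(h)$ be the point of $\cZ$ nearest to $g(h)$, with a fixed rule for ties.
\item Solve \eqref{eq:emp} to obtain $\hat\pi$.
\item In agent state $z$, play $a=\hat\pi(z)$ and observe $y$. Draw $i$ uniformly from $J(z,a)$ and move to the agent state $\sigma(H_i,a,y)$.
\end{enumerate}

\begin{theorem}\label{thm:stored}
There is an absolute constant $c_0$ such that the following holds under \textup{(A3)}. Let $\theta,\zeta\in(0,1)$, and suppose
\[
L_g\le\frac{\zeta p\Delta^2}{12|\cA|},\qquad m\ge\frac{c_0|\cA|\log(2|\cA|/\zeta)}{p^2\theta^2}.
\]
With probability at least $1-\zeta$, for every possible history $h$, the expected return of the stored-state controller started at $\sigma(h)$ is at least
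\[
V^\star(b(h))-\frac{160\kappa\Delta+2\theta}{(1-\gamma)^2}-\frac{8\kappa\operatorname{err}(h)}{1-\gamma}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:stored}. The last term concerns only the history at which control begins. For the empty history, $\operatorname{err}(h)\le\sqrt{L_g/\rho}$. The theorem allows the network to be wrong on almost all long histories of the optimal policy.

\section{Conclusion}

We have shown that the average one-step prediction loss of a recurrent agent state bounds the sub-optimality of RQL among all history-dependent policies. The bound needs coverage of agent states only, is tight up to a constant factor, and can be evaluated from data once $\kappa_k$ is bounded. It gives a theoretical basis for the relation between loss and return observed in \cite{SASM23}. It also shows that the guarantee depends on two design choices of RQL-AIS, namely recurrence and observation prediction. For large networks, recurrence can be supplied by the replay buffer.

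\appendix

\section{Proofs of Propositions~\ref{prop:kappa} and~\ref{prop:cover}}\label{app:const}

\subsection{Proof of Proposition~\ref{prop:kappa}}

Part (i) follows from $\|b-b'\|_V\le\TV(b,b')$.

For (ii), the action probabilities are the same under $\PR^k_{b,z}$ and $\PR^k_{b',z}$. For $\ell_{\log}$, the chain rule and Pinsker's inequality give
\begin{equation}\label{eq:tv1}
\TV(\PR^k_{b,z},\PR^k_{b',z})^2\le\frac{D_k(b,b';z)}{2(1-\lambda)}.
\end{equation}
The case $k=\infty$ follows by taking limits. For one-hot features, couple the two laws step by step and apply the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:tv2}
\TV(\PR^k_{b,z},\PR^k_{b',z})\le\sum_{j<k}\EXP\,\TV\bigl(P(\cdot\mid b_j,A_j),P(\cdot\mid b'_j,A_j)\bigr)\le\frac12\sqrt{\frac{k|\cY|D_k(b,b';z)}{1-\lambda}}.
\end{equation}

For (iii), we use the dimension argument of \cite{Paz71}. Let $n=|\cS|$ and $r_a=r(\cdot,a)$. For a word $w=(a_0,y_1,\dots,a_{j-1},y_j)$, write $|w|=j$ and $T_w=T_{a_{j-1},y_j}\cdots T_{a_0,y_1}$. Let $U_j$ be the span of the row vectors $r_a^\top T_w$ with $|w|<j$. Then $U_{j+1}=U_1+\sum_{a,y}U_jT_{a,y}$. So the sequence is constant as soon as two consecutive terms agree, and $U_n$ contains every $U_j$.

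For any plan, $(1-\gamma)(v^\pi)^\top$ is a convergent series of multiples of vectors $r_a^\top T_w$. It therefore lies in $U_n$, and its entries lie in $[0,1]$. Since $U_n$ is finite-dimensional, there is a constant $K_0=K_0(P,r)$ such that
\[
\|b-b'\|_V\le K_0\max_{a,\,|w|<n}|r_a^\top T_w(b-b')| .
\]
Fix $a$ and $w$ with $|w|=j<n$. Let $E$ be the event that the first $j$ pairs form $w$ and $A_j=a$. Let $q\ge p_0^n$ be the product of the exploration probabilities of these actions. Let $b_w,b'_w$ be the filters after $w$. Then $q\,r_a^\top T_wb=\PR^n_{b,z}(E)\,r(b_w,a)$, and likewise for $b'$. Hence
\[
q\,|r_a^\top T_w(b-b')|\le\PR^n_{b,z}(E)\,|r(b_w,a)-r(b'_w,a)|+\TV(\PR^n_{b,z},\PR^n_{b',z}),
\]
where the first term is read as zero if $\PR^n_{b,z}(E)=0$. That term is at most $\sqrt{D_n(b,b';z)/\lambda}$. The second is bounded by \eqref{eq:tv1} or \eqref{eq:tv2}. \qed

\subsection{Proof of Proposition~\ref{prop:cover}}

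We combine the optimal design argument of \cite{KW60} with a fixed point argument in the style of \cite{PP02}. The latter is needed because $P_\xi$ depends on exploration. Let $N=|\cZ||\cA|$. Let $\Pi_0$ be the compact convex set of maps $\pi\colon\cZ\to\Delta(\cA)$ with all entries at least $(1-\gamma)/N$.

Given $\pi\in\Pi_0$, explore by resetting with probability $1-\gamma$ and otherwise following $\pi$. Then (A2) holds, and $\xi$ and $P_\xi$ are continuous in $\pi$. Stationarity gives
\[
\xi(z')=(1-\gamma)\mathbf 1_{\{z'=z_\circ\}}+\gamma\sum_{z,a}\xi(z)\pi(a\mid z)P_\xi(z'\mid z,a).
\]
So $\xi(z,a)/\gamma=\xi(z)\pi(a\mid z)$ is the occupancy measure of $\pi$ in $P_\xi$ from $z_\circ$. It is strictly positive.

Let $\omega$ maximize $\prod_{z,a}\omega(z,a)$ over the convex set $\mathcal D_{z_\circ}$. The maximizer is positive and unique. The set $\mathcal D_{z_\circ}$ is the image of the stationary policies under a map that is jointly continuous in the policy and in $\pi$. So $\omega$ is continuous in $\pi$ by the maximum theorem. First-order optimality gives $\sum\omega'/\omega\le N$, and hence $\omega'\le N\omega$, for all $\omega'\in\mathcal D_{z_\circ}$.

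Let $\omega(z)=\sum_a\omega(z,a)$ and $\pi'(a\mid z)=\omega(z,a)/\omega(z)$, so that $\omega$ is the occupancy measure of $\pi'$. Follow $\pi'$ until the first visit to $z$, after $T$ steps, and then play $a$. This policy has $\omega'(z,a)\ge(1-\gamma)\EXP\gamma^T\ge(1-\gamma)\omega(z)$. Therefore $\pi'\in\Pi_0$. By Brouwer's theorem, $\pi\mapsto\pi'$ has a fixed point. There $\xi(z,a)=\gamma\omega(z,a)$, so $\sum\omega'^2/\xi\le N/\gamma$ for all $\omega'\in\mathcal D_{z_\circ}$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\paragraph{Part (i)}
Let $q=1-\gamma\le1/4$ and $\epsilon=(\kappa/2)\sqrt{L/p}\le q$. The states are $\mathsf{safe},\mathsf{risk}_0,\mathsf{risk}_1,\mathsf{dead}$, and the first three are called alive. The actions are $0,1,2$. The reward is $1$ if the state is alive and $a\ne2$, and $0$ otherwise.

The next state is $\mathsf{dead}$ after $(\mathsf{risk}_0,0)$, $(\mathsf{risk}_1,1)$ and $(\mathsf{risk}_0,2)$. From $\mathsf{dead}$, it is $\mathsf{dead}$ with probability $1-q$. In all other cases it is alive. At every step a fair bit $w$ is drawn, and an alive next state is chosen as follows.
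\begin{itemize}
\item If $a\ne2$, it is $\mathsf{risk}_w$, $\mathsf{risk}_{1-w}$ or $\mathsf{safe}$ with probabilities $q+\epsilon$, $q-\epsilon$ and $1-2q$.
\item If $a=2$, these probabilities are $q$, $q$ and $1-2q$.
\end{itemize}
The observation consists of the previous state, the bit $w$, and whether the new state is alive. The feature $\phi$ is $\sqrt2/\kappa$ times the one-hot vector of the previous state. Hence $d_a(b,b')\ge\|b-b'\|_2^2/\kappa^2\ge\TV(b,b')^2/\kappa^2$, and $\kappa_1\le\kappa$.

The agent state records only whether the state is alive. Exploration draws the actions with probabilities $(2p,2p,1-4p)$. Averaged over $w$, death and revival both have probability $q$ under every action. So $\xi(\text{alive})=1/2$ and $\xi_{\min}=p$.

The belief given the history differs from $b_{Z_t}$ exactly when the state is alive and the last action was $0$ or $1$. This has probability $2p$. The squared Euclidean distance between the two beliefs is then $2\epsilon^2$, and they predict the same reward. So the best heads have excess loss $4p\epsilon^2/\kappa^2=L$.

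Consider a policy that earns $1$ while alive and dies with probability $x$ at each step. Solving its two Bellman equations shows that its value when alive is
\[
F(x)=\frac{1+\gamma}{(1+\gamma)q+\gamma x},
\]
and that its value when dead is $\gamma F(x)/(1+\gamma)$. The greedy policy ignores $w$, so its value from $b_{\rm alive}$ is $F(q)$. Now consider the plan that plays $0$ at the first step and when dead, and plays $1-w$ otherwise. After the first step it dies with probability $q-\epsilon$. Its advantage over the greedy policy is at least
\[
\gamma(1-q)\bigl[F(q-\epsilon)-F(q)\bigr]\ge\frac{\gamma^3(1+\gamma)\epsilon}{(1+2\gamma)^2q^2}\ge\frac{\epsilon}{13q^2}.
\]

\paragraph{Part (ii)}
Let $S_t$ be i.i.d.\ fair bits, $Y_t=S_t$ and $r(s,a)=\mathbf 1_{\{a=s\}}$. Then $d_a=\TV^2/2$, so $\kappa_1\le\sqrt2$. Keep a counter with $N_{t+1}=\min(N_t+1,j)$ if $A_t=Z_t$, and $N_{t+1}=0$ otherwise. Set $Z_t=Y_t$ if $N_t<j$, and $Z_t=1-Y_t$ if $N_t=j$.

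Under uniform exploration, $\PR(N_t=j)=2^{-j}$ and $\xi(z,a)=1/4$. The reward head $\mathbf 1_{\{a=z\}}$ errs with probability $2^{-j}$, and the next observation is independent of the past. So $L\le2^{-j}$. Q-learning on $Z_t$ solves the MDP given by the stationary one-step statistics of $(Z_t,A_t)$. In this MDP the next state is uniform, and action $z$ has reward $1-2^{-j}>1/2$. So the greedy policy plays $A_t=Z_t$. After at most $j$ steps its counter reaches $j$, and it never earns a reward again. The optimal policy earns $1$ at every step.

\paragraph{Parts (iii) and (iv)}
The states are $0,\dots,j$. Action $1$ moves $s$ to $\min(s+1,j)$ and earns $\mathbf 1_{\{s=j\}}$. Action $0$ moves to $0$ and earns $2^{1-j}$. Let the agent state be constant, so that it predicts its successor exactly, and let exploration be uniform.

State $j$ has stationary probability $2^{-j}$. The head that predicts $2^{1-j}$ for action $0$ and $0$ for action $1$ has mean squared error at most $2^{-j}$. Action $1$ has $r_\xi=2^{-j}$, so the greedy policy always plays $0$. Always playing $1$ earns at least $\gamma^j/(1-\gamma)$, which gives the stated sub-optimality.

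For (iii), let $Y_{t+1}=S_t$ with one-hot features. Then $d_a\ge2\TV^2/(j+1)$, so $\kappa_1\le\sqrt j$. For (iv), let the observation be constant. Then $L\le2^{-j}$. \qed

\section{Proof of Theorem~\ref{thm:erm}}\label{app:erm}

\paragraph{Coverage}
Apply Chernoff's bounds to a triple $(\psi,z,a)$. If the pair has probability at least $p$, then $|J(z,a)|\ge pm/2$. If it has probability below $p/4$, then $|J(z,a)|<pm/2$. Each statement fails with probability at most $e^{-pm/12}\le e^{-\iota}$. When none fails, $\psi^\star$ is kept and $p(\hat\psi)\ge p/4$.

\paragraph{Loss}
Let $X=(\sqrt\lambda R_i,\sqrt{1-\lambda}\,\phi(Y_i))$. Let $X_\psi$ be its prediction by $\psi$, and let $\bar X=\EXP[X\mid H_i,A_i]$. All three have norm at most $1$. The variable $U_\psi=\|X-X_\psi\|^2-\|X-\bar X\|^2$ has mean $L(\psi)=\EXP\|X_\psi-\bar X\|^2$. It satisfies $|U_\psi|\le4$ and $\EXP U_\psi^2\le16L(\psi)$. By Bernstein's inequality, except with probability $2e^{-\iota}$, its empirical mean differs from $L(\psi)$ by at most
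\[
\sqrt{32L(\psi)\iota/m}+6\iota/m\le L(\psi)/3+30\iota/m .
\]
When this holds for all $\psi$, we get $L(\hat\psi)\le2L(\psi^\star)+90\iota/m$.

\paragraph{Q-function}
Fix $\psi$ with $p(\psi)>0$, a pair $(z,a)$, and $\mu\colon\cZ\to\cA$. Given $J(z,a)$, the variables $R_i+\gamma V^\mu_\xi(\sigma(H_i'))$, $i\in J(z,a)$, are i.i.d.\ in $[0,(1-\gamma)^{-1}]$ with mean $(r_\xi+\gamma P_\xi V^\mu_\xi)(z,a)$. If $|J(z,a)|\ge pm/2$, Hoeffding's inequality bounds the error of their average by $(1-\gamma)^{-1}\sqrt{\iota/(pm)}$, except with probability $2e^{-\iota}$. By contraction, the value of every $\mu$ in the empirical MDP is then within $(1-\gamma)^{-2}\sqrt{\iota/(pm)}$ of $V^\mu_\xi$. So $\hat\pi$ is optimal in $(r_\xi,P_\xi)$ up to twice this amount.

\paragraph{Combining the bounds}
By the choice of $\iota$, all these events hold with probability at least $1-\zeta$. Apply Theorem~\ref{thm:main} to $\hat\psi$ with $k=\infty$. Reset steps carry no loss, and the past before the last reset carries no information about the state. So $L\le(1-\rho)L(\hat\psi)$, while $\xi_{\min}=(1-\rho)p(\hat\psi)$. Hence
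\[
\cE_{z_\circ}\le\frac{2\kappa\sqrt{2L(\psi^\star)+90\iota/m}}{(1-\gamma)^2\sqrt p}.
\]
The two value bounds, with $\mu=\hat\pi$ and $\eta=0$, show that the sub-optimality is at most $2\cE_{z_\circ}+2(1-\gamma)^{-2}\sqrt{\iota/(pm)}$. This gives the claim. \qed

\section{Proof of Theorem~\ref{thm:stored}}\label{app:stored}

\subsection{The clusters cover all beliefs}

Take a maximal subset of $\{Wb(h):h\text{ possible}\}$ whose pairwise distances exceed $2\Delta$. By (A3) it has at most $1/p$ points. Call index $i$ \emph{good for} such a point $x$ if $\|Wb(H_i)-x\|\le\Delta$ and $\operatorname{err}(H_i)\le\Delta$. This has probability at least $p-L_g/\Delta^2\ge p/2$. By Chernoff's bound, for every $x$ and $a$ there are at least $K$ good indices with $A_i=a$. The failure probability is at most $(|\cA|/p)e^{-pm/(16|\cA|)}$, which is at most $\zeta/3$ for large enough $c_0$.

On this event, the points $g(H_i)$ with $i$ good for $x$ lie within $2\Delta$ of $x$, so they are popular. Every popular point is within $8\Delta$ of $\cZ$. Hence every $Wb(h)$ is within $12\Delta$ of $\cZ$. Also, $\sigma(H_l)=z$ whenever $\|g(H_l)-z\|\le4\Delta$. So $|J(z,a)|\ge K$ for all $(z,a)$, and $|\cZ|\le4/p$.

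Let $h$ be possible and $z=\sigma(h)$. Then $\|z-g(h)\|\le12\Delta+\operatorname{err}(h)$, so $\|z-Wb(h)\|\le12\Delta+2\operatorname{err}(h)$. In this appendix, let $b_z$ be a belief minimizing $\|Wb-z\|$. Then
\begin{equation}\label{eq:chi}
\|b_{\sigma(h)}-b(h)\|_V\le\chi(h):=24\kappa\Delta+4\kappa\operatorname{err}(h).
\end{equation}

Let $\EXP_i$ denote expectation over $(R_i,Y_i)$ given all the pairs $(H_l,A_l)$. By Markov's inequality, except with probability $\zeta/3$,
\[
\sum_i\bigl[\operatorname{err}(H_i)^2+\EXP_i\operatorname{err}(H_i')^2\bigr]\le3mL_g/\zeta\le K\Delta^2 .
\]
By the Cauchy--Schwarz inequality, the averages of $\operatorname{err}(H_i)$ and of $\EXP_i\operatorname{err}(H_i')$ over any $J(z,a)$ are then at most $\Delta$. Therefore
\begin{equation}\label{eq:avg}
\frac1{|J(z,a)|}\sum_{i\in J(z,a)}\bigl[\chi(H_i)+\EXP_i\chi(H_i')\bigr]\le56\kappa\Delta .
\end{equation}

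\subsection{The true values nearly solve the empirical Bellman equations}

Condition on all the pairs $(H_i,A_i)$ and on the two events above. This fixes $\cZ$, $\sigma$ and the sets $J(z,a)$. For $F\colon\cZ\to[0,(1-\gamma)^{-1}]$, let $\widehat{\mathcal B}F(z,a)$ be the average of $R_i+\gamma F(\sigma(H_i'))$ over $J(z,a)$. Let $\mathcal BF(z,a)$ be its conditional expectation.

Put $F^\star(z)=V^\star(b_z)$. For $i\in J(z,a)$, equation \eqref{eq:bellman} reads
\[
Q^\star(b(H_i),a)=\EXP_i\bigl[R_i+\gamma V^\star(b(H_i'))\bigr].
\]
Replace $b(H_i)$ by $b_z$ and $b(H_i')$ by $b_{\sigma(H_i')}$, and average over $i$. By the Lipschitz property, \eqref{eq:chi} and \eqref{eq:avg},
\begin{equation}\label{eq:res1}
|Q^\star(b_z,a)-\mathcal BF^\star(z,a)|\le\frac{56\kappa\Delta}{1-\gamma}.
\end{equation}

For $\mu\colon\cZ\to\cA$, let $u_z$ be the value vector of the stored-state controller that uses $\mu$ in place of $\hat\pi$ and starts at $z$. Put $F^\mu(z)=\ip{b_z}{u_z}$. The vector $u_z$ is the average over $i\in J(z,\mu(z))$ of vectors $u_{z,i}$, where $u_{z,i}$ belongs to the same controller with its first draw fixed to $i$. All of these are value vectors of plans. The controller remembers only its agent state, so
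\[
\ip{b(H_i)}{u_{z,i}}=\EXP_i\bigl[R_i+\gamma\ip{b(H_i')}{u_{\sigma(H_i')}}\bigr].
\]
The same two replacements give
\begin{equation}\label{eq:res2}
|F^\mu(z)-\mathcal BF^\mu(z,\mu(z))|\le\frac{56\kappa\Delta}{1-\gamma}.
\end{equation}

\subsection{Bounds on the return}

The $|\cA|^{|\cZ|}+1$ functions $F^\star$ and $F^\mu$ are fixed by the conditioning, and the pairs $(R_i,Y_i)$ are conditionally independent. By Hoeffding's inequality, $|\widehat{\mathcal B}F-\mathcal BF|\le\theta/(1-\gamma)$ for all these functions and all $(z,a)$, except with probability
\[
2|\cZ||\cA|\bigl(|\cA|^{|\cZ|}+1\bigr)e^{-2K\theta^2}.
\]
Since $|\cZ|\le4/p$, this is at most $\zeta/3$ for large enough $c_0$.

The function $\widehat V=\max_a\widehat Q(\cdot,a)$ is the fixed point of both $F\mapsto\max_a\widehat{\mathcal B}F(\cdot,a)$ and $F\mapsto\widehat{\mathcal B}F(\cdot,\hat\pi(\cdot))$. Both maps are $\gamma$-contractions. By \eqref{eq:res1} and \eqref{eq:res2}, each of $F^\star$ and $F^{\hat\pi}$ is therefore within $(56\kappa\Delta+\theta)/(1-\gamma)^2$ of $\widehat V$. Finally, moving from $b_{\sigma(h)}$ to $b(h)$ changes the sub-optimality by at most $2\chi(h)/(1-\gamma)$. Adding these terms proves the theorem. \qed

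\section{Limitations}

The constant $\kappa$ can be exponential in $|\cS|$, and Theorem~\ref{thm:sharp}(iv) shows that this cannot be avoided. If the loss is not distributional, $\kappa$ can be infinite. The coverage constants can also be large. Proposition~\ref{prop:cover} shows that a good exploration policy exists but does not give a method for finding it, and (A3) is restrictive when the reachable beliefs fill a set of high dimension.

The finite-sample results use independent tuples and a fixed exploration policy. They bound the performance of a representation in terms of its loss. They do not show that gradient descent reaches a small loss, or that simultaneous gradient updates of the representation and the Q-function converge.

\end{document}
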